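# Sharp Constants for Max-Packing Designs on the Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

A Pareto front is usually presented through $K$ of its points, and the fill distance measures how well they represent it. Zhang et al. (NeurIPS 2024) proposed the max-packing design as a surrogate for minimizing this distance. On a connected front, they bounded both its separation and its fill distance by $4$ times the minimal fill distance. Classical arguments lower the second factor to $2$. We go below both values. For $m$ objectives, the best constant for the separation lies between $\sqrt{27/2}-O(m^{-2})$ and $\sqrt{27/2}+O(K^{-2})$. For two objectives we determine both constants for every $K$. They tend to $1+\sqrt2$ and $1+1/\sqrt2\approx1.707$, and the latter is below $2$ for all $K\ge3$. For three or more objectives, the fill distance constant is exactly $2$ once ties are broken suitably, and no criterion that depends only on the design has a better dimension-free guarantee.

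## 1 Introduction

A multiobjective optimization problem has the form

$$\min_{x\in\mathcal X}\ f(x)=(f_1(x),\dots,f_m(x)).$$

The non-dominated vectors of $f(\mathcal X)$ form its Pareto front (PF) $\mathcal T$. The PF is typically infinite, so one reports a *design*, that is, a set $\mathbb Y\subset\mathcal T$ of $K$ points. Its *fill distance* is $\mathrm{FD}(\mathbb Y)=\max_{z\in\mathcal T}\operatorname{dist}(z,\mathbb Y)$, and the least possible value is $d^{\rm FD}$. Its *separation* is its smallest pairwise distance. The largest possible separation is $d^{\rm Pack}$, and a design $\mathbb Y^{\rm Pack}$ attaining it is a *max-packing design*.

The main theorem of Zhang et al. [1, Theorem 3] states that on a compact, connected PF,

$$\tfrac14 d^{\rm Pack}\le d^{\rm FD}\le \mathrm{FD}(\mathbb Y^{\rm Pack})\le d^{\rm Pack}.\tag{1}$$

This controls two ratios. The ratio $d^{\rm Pack}/d^{\rm FD}$ describes the lower bound on $d^{\rm FD}$ that the surrogate certifies. To our knowledge, $4$ is the best earlier bound on it. The ratio $\mathrm{FD}(\mathbb Y^{\rm Pack})/d^{\rm FD}$ describes the quality of the design, and here the benchmark is $2$ (Section 2.1). Our contributions are as follows.

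1. For any number of objectives, we replace the constant $4$ in (1) by $\sqrt{27/2}+O(K^{-2})$, where $\sqrt{27/2}\approx3.674$. Both the limit and the order of the error are optimal among dimension-free bounds.
2. For two objectives, we find the worst case of both ratios for every $K$. The fill distance ratio is below $2$ for $K\ge3$ and below $1.84$ for $K\ge7$, and its worst case tends to $1+1/\sqrt2$.
3. For three or more objectives, we show that the fill distance factor $2$ cannot be lowered for any $K$. When $m>K$, this remains true for every other criterion that depends only on the design.

**Notations.** Throughout, $m,K\ge2$. A *front* is a compact, connected PF with more than one point. Every compact set of mutually non-dominated vectors is a PF, with $f$ the identity. In particular, this applies to compact subsets of the hyperplane $H_m\subset\mathbb R^m$ of vectors with coordinate sum zero. We write $|\cdot|$ for the Euclidean norm and $[K]=\{1,\dots,K\}$. Subscripts index points. We write $d_K^{\rm FD}(\mathcal T)$ or $d_K^{\rm Pack}$ when the size or the set matters. Finally,

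$$\kappa=\sqrt{27/2}.$$

## 2 Related works

Three lines of work are relevant.

### 2.1 Packing and covering in space-filling design

Minimax and maximin designs were studied by Johnson, Moore and Ylvisaker [2]; see the survey [3]. Greedy packing has fill distance at most $2d^{\rm FD}$ by Gonzalez [4]; see also Pronzato and Zhigljavsky [5]. Bondarenko, Hardin and Saff [6, Theorem 1] proved that, in an infinite compact metric space, a max-packing design with the fewest closest pairs satisfies $\mathrm{FD}(\mathbb Y)\le d^{\rm Pack}$. The pigeonhole principle then gives the factor $2$ for such a design, and we regard this bound as known.

The same principle gives $d^{\rm Pack}_{K+1}\le2d^{\rm FD}_K$ [5, Lemma 2.2], but it does not bound $d^{\rm Pack}_K$. Asymptotic results such as [7] concern one fixed set. The constants in this paper are uniform over all fronts.

### 2.2 Finite representations of a Pareto front

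Kidd, Lusby and Larsen [8] connect coverage and uniformity for two objectives through equidistant representations. For finite biobjective fronts, both problems are solvable in polynomial time [9, 10]. Boehmer and Wittmann [11] prove that their $\ell_1$ versions are NP-hard for three objectives. They place planar sets in a non-dominated hyperplane, as we also do. The recent SURFACE method [12] matches a target distribution on smooth fronts. Our question is different: how far from optimal can a max-packing design of the same size be?

### 2.3 Steiner trees

Our general bound passes through a tree joining well-separated points. Steiner trees of the regular simplex were studied by Chung and Gilbert [13]. Our four-objective example uses the helix of regular tetrahedra that Smith and Smith [14] used for the Steiner ratio. Those works minimize total length, whereas each edge here has its own length constraint.

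## 3 Worst-case guarantees for max-packing designs

### 3.1 Two constants

A front can have many max-packing designs. We use the tie-breaking rule of [2, 6].

**Definition 1 (Worst-case constants).** Let $\mathbb Y^{\rm Pack}$ denote a max-packing design with the fewest pairs at distance $d^{\rm Pack}$. Set

$$\alpha_{m,K}=\sup\frac{d^{\rm Pack}_K}{d^{\rm FD}_K},\qquad \beta_{m,K}=\sup\frac{\mathrm{FD}(\mathbb Y^{\rm Pack})}{d^{\rm FD}_K},$$

where the suprema range over all fronts in $\mathbb R^m$ and all such designs of size $K$.

In this notation, (1) gives $\beta_{m,K}\le\alpha_{m,K}\le4$.

### 3.2 The packing constant for any number of objectives

**Theorem 2 (Sharp dimension-free packing constant).** *There is an absolute constant $C$ such that, for all $m$ and $K$,*

$$\kappa-\frac C{m^2}\le\alpha_{m,K}\le\kappa+\frac C{K^2}.\tag{2}$$

*Moreover:*

1. *If $m\ge K$, then $\alpha_{m,K}\ge\kappa+1/(40K^2)$.*
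2. *If $K\ge3$, then $\alpha_{m,K}\le(\sqrt3+\sqrt{35})/2<3.825$, with equality in the first inequality for $K=3$ and $m\ge3$.*
3. *For every $K$, we have $\alpha_{3,K}\ge2\sqrt3$, and $\alpha_{m,K}\ge\sqrt3+\sqrt{11/3}>3.646$ for $m\ge4$.*

Thus $\sup_m\alpha_{m,K}=\kappa+\Theta(K^{-2})$. By item 3, the limit $\kappa$ is within $0.8\%$ of optimal already for four objectives.

The proof is in Appendices A.1 and A.2. It reduces a front to a tree attached to the vertices of a regular simplex. An explicit family of test vectors bounds the separation along any path of the tree. The same vectors show that a tree with separation at least $\kappa$ can branch only a bounded number of times.

### 3.3 Both constants for biobjective problems

The *staircase* $S(\ell_1,\dots,\ell_n)$ is the planar polygonal path whose legs have lengths $\ell_1,\dots,\ell_n$ and point alternately right and down. Let $S_K$ have $K-1$ legs of length $1$. For $j\in[K-1]$, let $S_{K,j}$ have $K$ legs, with legs $j$ and $j+1$ of length $1$ and all others of length $\sqrt2$.

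**Theorem 3 (Exact biobjective constants).** *For every $K$,*

$$\alpha_{2,K}=\frac1{d_K^{\rm FD}(S_K)},\qquad \beta_{2,K}=\max_{j\in[K-1]}\frac1{d_K^{\rm FD}(S_{K,j})}.\tag{3}$$

*These numbers satisfy*

$$1+\sqrt2\le\alpha_{2,K}\le1+\sqrt2+2\sqrt2\sin^2\frac\pi K,$$

$$1+\frac1{\sqrt2}\le\beta_{2,K}\le1+\frac1{\sqrt2}+2\sin^2\frac\pi K.$$

*Also, $\beta_{2,K}<2$ for $K\ge3$. For $K\ge7$, we have $\alpha_{2,K}\le13/5$ and $\beta_{2,K}<1.84$.*

The proof is in Appendix A.3.

**Remark.** Each fill distance in (3) is the root of an explicit scalar equation. By Lemma 8 below, it is the step length for which $2K$ equal chords traverse the staircase. The biobjective benchmarks in [1] use $K=8$, where the guarantee on connected fronts improves from $4$ to $1.84$.

### 3.4 The fill distance constant beyond two objectives

Call a *criterion* any function of the design alone that takes values in a totally ordered set and attains its maximum on every front. Tie-broken max-packing is one example, and negative Riesz energy is another.

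**Theorem 4 (Optimality of the factor two).** *Let $m\ge3$.*

1. *For every $K$, $\beta_{m,K}=2$. This value is attained on a front with a unique max-packing design.*
2. *If $m>K$, then for every criterion there is a front on which a maximizer has fill distance at least $2d^{\rm FD}$.*
3. *Without tie-breaking, a max-packing design can have fill distance at least $(K-2)d^{\rm FD}$.*

The proof is in Appendix A.4.

**Remark.** Item 3 shows that the last inequality of (1) must be read with a tie-breaking rule. A related example on the Cantor set appears in [6]. Ours shows that connectedness does not remove the need for such a rule.

## 4 Conclusions and open problems

**Conclusions.** We have determined the worst-case fill distance ratio of max-packing for every $m$ and $K$. The constant in the first inequality of (1) is determined exactly for $m=2$, and its dimension-free value is $\sqrt{27/2}+\Theta(K^{-2})$.

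**Open problems.** For fixed $m\ge3$ and $K\ge4$, we bound $\alpha_{m,K}$ but do not determine it. Our constant $C$ in the upper bound of (2) is very large. It would become small if a path were shown to be the worst tree in Lemma 5.

## A Proofs of the results

### A.1 Upper bounds in Theorem 2

A *$\delta$-skeleton* is a tree $G$ on $[K]$, together with points $y_i,c_i$ of a Hilbert space, such that

$$|y_i-c_i|\le1,\qquad |c_i-c_j|\le2\ \ (ij\in E(G)),\qquad |y_i-y_j|\ge\delta\ \ (i\ne j).$$

It is *simplicial* if $y_i=(\delta/\sqrt2)e_i$ for orthonormal vectors $e_i$.

**Lemma 5 (Reduction to trees).**

1. *A front with $d^{\rm Pack}/d^{\rm FD}=\delta>2$ yields a tree $G$ that carries a simplicial $\delta'$-skeleton for every $0<\delta'\le\delta$.*
2. *If a $\delta$-skeleton exists whose points $y_i$ have affine dimension at most $m-1$, then $\alpha_{m,K}\ge\delta$.*

*Proof.* (1) Scale so that $d^{\rm FD}=1$, and let $c_1,\dots,c_K$ be optimal centers. Each closed ball $B(c_i,1)$ contains at most one point of a max-packing design. We can therefore label that design so that $y_i\in B(c_i,1)$.

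The nonempty closed sets $\mathcal T\cap B(c_i,1)$ cover a connected set, so their intersection graph is connected. Any spanning tree $G$ of this graph gives a $\delta$-skeleton.

Kirszbraun's theorem [15] says that a $1$-Lipschitz map from a subset of one Euclidean space to another has a $1$-Lipschitz extension to the whole space. Extend the map $y_i\mapsto(\delta'/\sqrt2)e_i$, and apply the extension to the $c_i$.

(2) Project the $c_i$ orthogonally onto the affine hull of the $y_i$. This preserves all constraints. Embed that hull isometrically in $H_m$. The union of the segments $[y_i,c_i]$ and $[c_i,c_j]$, $ij\in E(G)$, is a front with $d^{\rm FD}\le1$ and $d^{\rm Pack}\ge\delta$. ∎

The next estimate uses the first Dirichlet eigenvector of a path. It is needed again in Appendix A.3.

**Lemma 6 (Sine weights).** *Let $L\ge2$, $a,b>0$, and $w_i=\sin^2(\pi i/L)$ for $0\le i\le L$. Then*

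$$\sum_{i=1}^L\sqrt{a^2(w_i+w_{i-1})^2+b^2(w_i-w_{i-1})^2}\le\Big(2a+\frac{4b^2}a\sin^2\frac\pi{2L}\Big)\sum_{i=1}^{L-1}w_i.$$

*Proof.* Put $\phi_i=\sin(\pi i/L)$. Use $\sqrt{A^2+B^2}\le A+B^2/(2A)$ and $(\phi_i+\phi_{i-1})^2\le2(w_i+w_{i-1})$. The $i$th term is then at most

$$a(w_i+w_{i-1})+\frac{b^2}{a}(\phi_i-\phi_{i-1})^2.$$

Summation by parts gives $\sum(\phi_i-\phi_{i-1})^2=4\sin^2\frac\pi{2L}\sum\phi_i^2$, which proves the claim. ∎

Now consider a front with ratio $\delta>2$, and let $G$ be its tree from Lemma 5. The argument has four parts.

**Part 1: vertex degrees.** In a simplicial $\delta$-skeleton, put $x_i=c_i-y_i$. Suppose that vertex $i$ has at least $D$ neighbors. Each neighbor $k$ satisfies

$$|x_i-(y_k-y_i)|=|c_i-y_k|\le3.$$

The mean of $y_k-y_i$ over $D$ neighbors has norm $M=\frac\delta2\sqrt{2+2/D}>1$. Averaging the squared inequalities gives $|x_i|^2-2M|x_i|+\delta^2\le9$. The left side decreases in $|x_i|$ on $[0,1]$, so

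$$\delta^2-\delta\sqrt{2+2/D}\le8.\tag{4}$$

If $K\ge3$, we can take $D=2$. This gives $\delta\le(\sqrt3+\sqrt{35})/2$.

**Part 2: test vectors.** In $\ell^2(\mathbb Z)$, with standard basis $(e_k)$, define

$$\sigma=\frac\kappa{\sqrt2},\qquad \mu_i=\frac23\sum_{k\in\mathbb Z}5^{-|k-i|}e_k,\qquad u_i=\sigma(\mu_i-e_i),\qquad v_i=\frac\sigma2(\mu_{i+1}-\mu_i).$$

Summing geometric series and comparing coordinates gives

$$|\mu_i|^2=\tfrac{13}{27},\qquad\langle\mu_i,\mu_{i+1}\rangle=\tfrac5{27},\qquad \mu_{i+1}-2\mu_i+\mu_{i-1}=\tfrac{16}5(\mu_i-e_i).$$

Since $\sigma^2=27/4$, the vectors $u_i$ and $v_i$ have norm one, and $v_i-v_{i-1}=\frac85u_i$. Hence $n_i=\frac56(v_i+v_{i-1})$ is a unit vector orthogonal to $u_i$, and

$$v_i=\tfrac45u_i+\tfrac35n_i=-\tfrac45u_{i+1}+\tfrac35n_{i+1},\qquad \sigma(e_{i+1}-e_i)=2v_i+u_i-u_{i+1}.\tag{5}$$

In particular, $\sigma\langle v_i,e_{i+1}-e_i\rangle=18/5$.

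**Part 3: long paths.** Take a path of $G$ with $L\ge2$ vertices, and label them $1,\dots,L$ in order. Place a simplicial $\delta$-skeleton isometrically in $\ell^2(\mathbb Z)\oplus\mathbb R^{K-L}$. Do this so that the path vertices use $e_1,\dots,e_L$ and the other $y_k$ are orthogonal to $\ell^2(\mathbb Z)$.

Let $w_0=w_L=0$ and $w_i\ge0$. Multiply $\langle v_i,c_{i+1}-c_i\rangle\le2$ by $w_i$ and sum by parts:

$$\Big(\frac{18\delta}{5\kappa}-2\Big)\sum_{i=1}^{L-1}w_i\le\sum_{i=1}^L\langle w_iv_i-w_{i-1}v_{i-1},x_i\rangle.\tag{6}$$

By (5),

$$w_iv_i-w_{i-1}v_{i-1}=\tfrac45(w_i+w_{i-1})u_i+\tfrac35(w_i-w_{i-1})n_i.$$

Using $|x_i|\le1$ and Lemma 6 with $a=4/5$, $b=3/5$, we obtain

$$\delta\le\kappa\Big(1+\frac12\sin^2\frac\pi{2L}\Big).\tag{7}$$

**Part 4: bounded branching.** We may assume $\delta\ge\kappa$. By Lemma 5, the same tree then carries a simplicial $\kappa$-skeleton, which we use in this part. Inequality (4) becomes $27(1+1/D)\ge121/4$. So every degree is at most $8$.

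For any path, apply (6) with $\kappa$ in place of $\delta$ and with $w_1=\dots=w_{L-1}=1$. The two end terms are at most $1$ each, so

$$\tfrac85(L-1)\le2+\tfrac85\sum_{i=2}^{L-1}\langle u_i,x_i\rangle.$$

Since $c_i-\sigma\mu_i=x_i-u_i$, this gives

$$\sum_{i=2}^{L-1}|c_i-\sigma\mu_i|^2\le2\sum_{i=2}^{L-1}\big(1-\langle u_i,x_i\rangle\big)\le\frac12.\tag{8}$$

Suppose an interior vertex $i$ of the path has degree at least $3$. It has a neighbor $k$ off the path. Then $|c_i-y_k|\le3$, whereas

$$|\sigma\mu_i-y_k|^2=\sigma^2\big(\tfrac{13}{27}+1\big)=10.$$

Thus $i$ contributes at least $(\sqrt{10}-3)^2>1/40$ to (8). Every path therefore has at most $19$ such interior vertices.

Root $G$ at a leaf. Each vertex has at most $7$ children, and each root-to-leaf path branches at most $19$ times. So there are at most $7^{19}$ root-to-leaf paths. They cover $G$, and one of them has $L\ge K/7^{19}$ vertices. Applying (7) to this path in the $\delta$-skeleton proves the upper bound in (2). ∎

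### A.2 Lower bounds in Theorem 2

In each case we construct a skeleton on the path $1,\dots,K$ and apply Lemma 5(2).

**The case $m\ge K$.** Put $\eta=1/(12K^2)$ and $t_i=i\eta$, so that $t_i^2\le\eta/12$. Set

$$y_i=\sigma e_i,\qquad x_i=\sqrt{1-t_i^2}\,u_i-t_in_i,\qquad c_i=y_i+x_i.$$

Then $|x_i|=1$. By (5), $c_{i+1}-c_i=2v_i+\xi_i$, where $\xi_i=(x_{i+1}-u_{i+1})-(x_i-u_i)$. From $1-\sqrt{1-t_i^2}\le\eta/12$ and (5), we get

$$|\xi_i|^2\le\frac{8\eta}{12},\qquad \langle v_i,\xi_i\rangle\le\frac85\cdot\frac\eta{12}-\frac35\eta.$$

Hence $|c_{i+1}-c_i|^2\le4-\frac65\eta$, and so $|c_{i+1}-c_i|\le2-1/(40K^2)$.

Now enlarge the edge length of the simplex from $\kappa$ to $\kappa+1/(40K^2)$, keeping the $x_i$ fixed. Each vector $c_{i+1}-c_i$ changes by a vector of norm $1/(40K^2)$, so we still have a skeleton. The $y_i$ have affine dimension $K-1$. This proves item 1.

**The lower bound in (2).** By enlarging $C$, we may assume that $n=m-1\ge2$. Obtain $\tilde u_i$ from $u_i$ by keeping only the coordinates with $|k-i|\le n/2-1$. Then $|\tilde u_i|\le1$ and $|\tilde u_i-u_i|=O(5^{-n/2})$.

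On finitely supported vectors, let $P$ be the linear map $e_k\mapsto e_{k\bmod n}\in\mathbb R^n$. It is an isometry on vectors supported on $n$ consecutive coordinates. Set

$$y_i=(\sigma Pe_i,\ i\kappa/n),\qquad c_i=y_i+(P\tilde u_i,\ 0).$$

The $y_i$ are $\kappa$-separated and have affine dimension at most $n$. Also $|c_i-y_i|\le1$. The vectors $e_i,e_{i+1},\tilde u_i,\tilde u_{i+1}$ are jointly supported on at most $n$ consecutive coordinates. So (5) gives

$$|c_{i+1}-c_i|^2\le\big(2+O(5^{-n/2})\big)^2+\kappa^2/n^2=4+O(n^{-2}).$$

Dividing all points by a factor $1+O(n^{-2})$ produces the required skeleton.

**The case $K=3$.** Let $y_1,y_2,y_3$ form an equilateral triangle of side $\delta=(\sqrt3+\sqrt{35})/2$. Put $c_2$ on the median from $y_2$, at distance $1$ from $y_2$. For $k=1,3$ we have $|c_2-y_k|^2=\delta^2-\sqrt3\delta+1=9$. Put $c_k$ on $[c_2,y_k]$ at distance $1$ from $y_k$. This planar skeleton gives the equality in item 2.

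**Small dimensions.** Let

$$y_i=(a\cos i\theta,\ a\sin i\theta,\ ib),$$

and define $c_i$ by the same formula with $a-1$ in place of $a$.

The choice $\theta=\pi$, $a=3/2$, $b=\sqrt3$ gives a planar $2\sqrt3$-skeleton.

For $m\ge4$, take

$$\delta=\sqrt3+\sqrt{11/3},\qquad\cos\theta=-\tfrac23,\qquad a=\frac{3\sqrt3\,\delta}{10},\qquad b=\frac{\delta}{\sqrt{10}}.$$

Then

$$|y_{i+k}-y_i|^2=\delta^2\Big[\tfrac{27}{50}(1-\cos k\theta)+\tfrac{k^2}{10}\Big].$$

The bracket equals $1$ for $k=1,2,3$, because $\cos2\theta=-1/9$ and $\cos3\theta=22/27$. It exceeds $1$ for $k\ge4$. Finally,

$$|c_{i+1}-c_i|^2=\tfrac{10}3(a-1)^2+b^2=(\delta-\sqrt3)^2+\tfrac13=4.$$

This proves item 3. ∎

### A.3 Extremal fronts for biobjective problems

Let $Q=[0,\infty)\times(-\infty,0]$. A *monotone arc* is a compact, connected planar set with more than one point, all of whose differences lie in $Q\cup(-Q)$. Biobjective fronts and staircases are monotone arcs.

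The map $(s,t)\mapsto s-t$ sends a monotone arc homeomorphically onto an interval. Order the arc accordingly, and call its endpoints $p<q$. In this subsection, $[a,b]$ denotes a subarc. Vectors of $Q$ have nonnegative inner products, so

$$|a-c|^2\ge|a-b|^2+|b-c|^2\qquad(a\le b\le c).\tag{9}$$

In particular, a distance increases strictly when either of its endpoints moves outward along the arc.

The next two lemmas are elementary. The first refines [1, Theorem 5]. The second is in the spirit of the coverage–uniformity duality of [8], and we claim no novelty for it.

**Lemma 7 (Equal chains).** *For every $N\ge2$, a monotone arc contains a chain $p=y_1<\dots<y_N=q$ with equal consecutive distances. Any such chain is the unique max-packing design of size $N$.*

*Proof.* For $s\ge0$, let $F_s(a)$ be the unique $b\ge a$ with $|b-a|=\min(s,|q-a|)$. By compactness and uniqueness, it is continuous in $(s,a)$.

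The function $|q-F_s^{N-2}(p)|-s$ is positive at $s=0$ and nonpositive at $s=|q-p|$. Take a zero $s>0$. The points $p,F_s(p),\dots,F_s^{N-2}(p)$ all differ from $q$. Together with $q$, they form a chain with all steps equal to $s$.

Now let $(y_i)$ be any equal chain from $p$ to $q$, with step $s$. Suppose $y'_1<\dots<y'_N$ has separation at least $s$. Induction from the left, using (9), gives $y'_i\ge y_i$. Induction from the right gives $y_i'\le y_i$. ∎

**Lemma 8 (Optimal covers).** *Let $b_0<c_1<b_1<\dots<c_K<b_K$ be the equal chain of size $2K+1$, with step $r$. Then $d_K^{\rm FD}=r$.*

*Proof.* The cell $[b_{i-1},b_i]$ lies within distance $r$ of $c_i$, so $d_K^{\rm FD}\le r$.

Suppose $c_1'<\dots<c_K'$ has fill distance less than $r$. We show by induction that $c_i'<c_i$. By the induction hypothesis, $c'_1,\dots,c'_{i-1}$ are farther than $r$ from $b_{i-1}$. So some $c'_j$ with $j\ge i$ is closer than $r$ to $b_{i-1}$, and $c_i'\le c_j'<c_i$. But then every $c_i'$ is farther than $r$ from $b_K$, a contradiction. ∎

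The key step is that straightening an arc into a staircase cannot make it harder to cover.

**Lemma 9 (Staircase comparison).** *Let $\mathcal T$ be a monotone arc and $r=d_K^{\rm FD}(\mathcal T)$. Suppose $p=a_0<\dots<a_n=q$ and $|a_i-a_{i-1}|\ge\ell_i\ge r$ for all $i$. Then*

$$d_K^{\rm FD}\big(S(\ell_1,\dots,\ell_n)\big)\le r.$$

*Proof.* For $x\in[a_{i-1},a_i]$, let $\Phi(x)$ be the point of the $i$th leg at the fraction

$$\frac{\langle x-a_{i-1},a_i-a_{i-1}\rangle}{|a_i-a_{i-1}|^2}\in[0,1]$$

of its length. The map $\Phi$ is continuous, onto, and $1$-Lipschitz on each of these subarcs.

Let $x\le x'$ and $|x-x'|\le r$. At most one $a_i$ lies strictly between $x$ and $x'$. If none does, then $|\Phi(x)-\Phi(x')|\le r$. If $a_i$ does, the right angle of the staircase and (9) give

$$|\Phi(x)-\Phi(x')|^2\le|x-a_i|^2+|a_i-x'|^2\le|x-x'|^2\le r^2.$$

Hence the images of optimal centers cover the staircase with radius $r$. ∎

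*Proof of Theorem 3.* For a monotone arc, let $y_1<\dots<y_K$ be its max-packing design. Write $\delta=d^{\rm Pack}$, $r=d^{\rm FD}$ and $h=\mathrm{FD}(\mathbb Y^{\rm Pack})$. A point $z$ attaining $h$ lies strictly between some $y_j$ and $y_{j+1}$. By (9),

$$r\le h\le\delta/\sqrt2.\tag{10}$$

**Part 1: the exact formulas.** Apply Lemma 9 to the chain $(y_i)$. This gives $\delta\,d_K^{\rm FD}(S_K)\le r$. Next insert $z$ into the chain. By (10), Lemma 9 applies with the leg lengths of $S_{K,j}$ multiplied by $h$. This gives $h\,d_K^{\rm FD}(S_{K,j})\le r$. So the right sides of (3) are upper bounds.

They are attained on staircases. By Lemma 7, the vertices of $S_K$ form its max-packing design, with separation $1$. On $S_{K,j}$, omit the corner between the two unit legs. The remaining vertices form an equal chain with step $\sqrt2$, and the omitted corner is at distance $1$ from this design.

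To pass from staircases to fronts, apply the map

$$(s,t)\mapsto(s-\varepsilon t,\ t-\varepsilon s),\qquad 0<\varepsilon<1.$$

It sends $Q\setminus\{0\}$ into the interior of $Q$, so the image of a monotone arc is a front. It changes distances by factors in $[1-\varepsilon,1+\varepsilon]$. Thus $d^{\rm FD}$ and $d^{\rm Pack}$ converge as $\varepsilon\to0$. Every limit point of the max-packing designs is a max-packing design of the original arc, and that design is unique. So their fill distances converge as well. This proves (3), and shows that the suprema over fronts and over monotone arcs agree.

**Part 2: the lower estimates.** Scale $S_{K,1}$ by $1+1/\sqrt2$. Then $h=1+1/\sqrt2$ and $\delta=1+\sqrt2$, and each leg has one of these two lengths.

On each of the $K$ legs, put a center at distance $1/\sqrt2$ before its end. Its unit ball covers the last $1+1/\sqrt2$ of that leg and the first $1/\sqrt2$ of the next leg, if there is one. These balls cover the staircase, so $r\le1$. Both lower estimates follow.

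**Part 3: the upper estimates.** By (10), $\beta_{2,K}\le\alpha_{2,K}/\sqrt2$, so it suffices to bound $\alpha_{2,K}$. For $K=2$, the claim follows from $\alpha_{2,2}\le4$. Let $K\ge3$, scale so that $r=1$, and assume $\delta>2$.

The cells of Lemma 8 have diameter at most $2$. So each contains exactly one design point, and $y_i\in[b_{i-1},b_i]$. If $y_i\ge c_i$, then $y_{i+1}>c_{i+1}$, since otherwise $\delta\le|c_{i+1}-c_i|\le2$. After reversing the order if necessary, we therefore have $y_i\le c_i$ for all $i\le L:=\lceil K/2\rceil$.

For these $i$, put $s_i=|y_i-b_{i-1}|$ and $t_i=|c_i-y_i|$. By (9) and the triangle inequality,

$$s_i^2+t_i^2\le1\quad(i\le L),\qquad \delta-1\le t_i+s_{i+1}\quad(i<L).\tag{11}$$

With the weights of Lemma 6, the Cauchy–Schwarz inequality gives

$$(\delta-1)\sum_{i=1}^{L-1}w_i\le\sum_{i=1}^L(w_{i-1}s_i+w_it_i)\le\sum_{i=1}^L\sqrt{w_{i-1}^2+w_i^2}.$$

Lemma 6 with $a=b=1/\sqrt2$ yields $\delta\le1+\sqrt2+2\sqrt2\sin^2\frac\pi{2L}$. Since $2L\ge K$, this is the required estimate.

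If $K\ge7$, then $L\ge4$. Put $e=\delta-2$. The cases $i=1$ and $i=3$ of (11) give $s_2,t_3\ge e$. The case $i=2$ then gives $1+e\le2\sqrt{1-e^2}$. Hence $e\le3/5$, so $\delta\le13/5$ and $h<1.84$.

**Part 4: strictness for $K\ge3$.** Suppose a monotone arc has $r=1$ and $h\ge2$. By (10), $\delta>2$, so each cell again contains exactly one design point.

If $z\le b_j$, then $2\le|z-y_j|\le|b_j-b_{j-1}|\le2$. This forces $z=b_j$ and $y_j=b_{j-1}$. Symmetrically, $z\ge b_j$ forces $z=b_j$ and $y_{j+1}=b_{j+1}$. In either case $z=b_j$, so both conclusions hold.

Since $K\ge3$, one of $b_{j-1}$ and $b_{j+1}$ also lies in a third cell. That cell then contains two design points, a contradiction. So $h<2r$ on every monotone arc. The value $\beta_{2,K}$ is attained on a staircase, and therefore $\beta_{2,K}<2$. ∎

### A.4 Extremal fronts beyond two objectives

We prove the three items of Theorem 4. Planar sets are placed isometrically in $H_m$.

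**Item 1.** We first recall the known upper bound. If $d^{\rm Pack}\le2d^{\rm FD}$, use $\mathrm{FD}(\mathbb Y^{\rm Pack})\le d^{\rm Pack}$ from [6, Theorem 1]. Otherwise, each ball of an optimal cover contains a design point, as in Lemma 5. In both cases $\mathrm{FD}(\mathbb Y^{\rm Pack})\le2d^{\rm FD}$.

For the lower bound, put $y_1=(0,2)$ and $y_2=(-2,0)$. For $i\ge3$, put

$$c_i=(1,6-2i),\qquad y_i=c_i+((-1)^{i+1},0).$$

Define the unions of segments

$$P_i=[0,y_i]\quad(i\le3),\qquad P_i=[c_{i-1},c_i]\cup[c_i,y_i]\quad(i\ge4),$$

and let $\mathcal T=P_1\cup\dots\cup P_K$. The midpoints of $P_1$ and $P_2$, together with $c_3,\dots,c_K$, show that $d^{\rm FD}\le1$.

The design $\{y_1,\dots,y_K\}$ has separation $2\sqrt2$. Each $P_i$ has diameter at most $\sqrt5$. So any design with separation at least $2\sqrt2$ has its $K$ points in distinct pieces, one in each. Its points in $P_1$ and $P_2$ must be $y_1$ and $y_2$. Separation from $y_1$ forces its point in $P_3$ to be $y_3$. For $i\ge4$, separation from $y_{i-1}$ forces its point in $P_i$ to be $y_i$. Thus $\{y_1,\dots,y_K\}$ is the unique max-packing design, and the origin is at distance $2$ from it.

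**Item 2.** Let $\mathbb Y=\{y_1,\dots,y_K\}$ maximize the criterion on the closed unit ball $B$ of $H_m$. Since $\dim H_m\ge K$, there is a unit vector $z\in H_m$ orthogonal to $K-1$ of these points. Choose its sign so that $\langle z,y_i\rangle\le0$ for all $i$.

Relabel so that $y_1$ is nearest to $z$. Put $h=|z-y_1|\ge1$ and $c=(z+y_1)/2$. Then $|c|\le h/2$. Consider the front

$$\mathcal T=[y_1,z]\cup[0,c]\cup\bigcup_{i\ge2}[0,y_i].$$

The centers $c,y_2/2,\dots,y_K/2$ show that $d^{\rm FD}\le h/2$. Since $\mathbb Y\subset\mathcal T\subset B$, the design $\mathbb Y$ also maximizes the criterion on $\mathcal T$. Its fill distance there is at least $h$.

**Item 3.** Let $\mathcal T$ be the union of the closed unit discs centered at $(2i,0)$, $i\in[K-1]$. Then $d^{\rm FD}\le1$, and the pigeonhole principle gives $d^{\rm Pack}\le2$. So any $K$ of the points $(2i,\pm1)$ with $1\le i\le\lceil K/2\rceil$ form a max-packing design. The point $(2K-1,0)\in\mathcal T$ is at distance at least $K-2$ from it. ∎
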